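# Method comparison with overlapping groups – the tied-rank distribution is least favourable for Block-Passing-Bablok regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-Passing-Bablok regression compares two measurement methods through the slopes between different groups of repeated measurements. If the groups do not overlap, its test statistic follows the tied-rank (Jonckheere–Terpstra) distribution. Baumdicker and Hölker argued that overlap lowers the variance. We ask whether it shrinks the whole distribution. We show that it does for normal errors, and more generally whenever the residuals are exchangeable given the positions of the points along the line. For all group sizes and every pattern of overlap, the statistic is below the tied-rank statistic in convex order. The proof combines Landau's inequalities for tournaments with the positivity of rational $q$-Catalan polynomials. The tail probabilities themselves need not be ordered. However, if the sample size $n$ is large and no group contains almost all points, they are ordered without any error term, down to levels exponentially small in $n$. This yields confidence intervals with guaranteed coverage under any overlap. For non-normal errors the convex comparison persists for two groups and can fail for three.

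keywords: Passing-Bablok regression, repeated observations, Jonckheere–Terpstra statistic, convex order, conservative tests, tournaments, $q$-Catalan polynomials

## 1 Introduction

Suppose that two measurement methods are related by $y=\alpha+\beta x$ and that both are subject to error. Passing-Bablok regression [15] draws conclusions about $\beta$ from the pairwise slopes. Like Theil-Sen regression [18], it rests on Kendall's rank correlation, which in this case is applied to rotated data [7]. For repeated measurements, Baumdicker and Hölker [4] introduced Block-Passing-Bablok regression, which omits the slopes inside each group of replicates.

If the groups are separated, the resulting statistic is that of Terpstra [20] and Jonckheere [11]. Its null distribution, the tied-rank distribution, is explicit and well understood [5]. If the groups overlap, the distribution depends on how they interlace. In [4] the variance is found to decrease with the overlap, and the tied-rank test is therefore called conservative. A variance comparison justifies this only in the normal limit. It leaves open whether overlap can raise the rejection probability in a sample of finite size.

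Here we ask whether the tied-rank distribution is least favourable among all patterns of overlap. Apart from the variance, the closest comparison we know comes from combinatorics. A pattern of overlap orients a complete multipartite graph, and the statistic counts the descents of a random labelling of this digraph [8, 6]. Stachowiak [19] for bipartite graphs, and Iriarte [10] for comparability graphs, proved that transitive orientations have the most linear extensions. In our setting this says that separated groups maximise the probability of the single most extreme value of the statistic. We obtain the comparison for all convex functions and, in large samples, for the tail probabilities themselves.

Section 2 fixes the model and notation. Section 3 contains the convex comparison (Theorem 1), the comparison of tails (Theorem 2) and the confidence intervals (Corollary 3.5). Section 4 gives exact examples and discusses the limits of the results. All proofs are in Section 5.

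## 2 The Block-Passing-Bablok statistic for overlapping groups

### 2.1 The model and the statistic

There are $m\ge2$ groups of sizes $p=(p_1,\dots,p_m)$, with $n=\sum_kp_k$ points in total. A point $v$ of group $k$ has coordinates
$$x_v=\tilde x_k+\varepsilon_v,\qquad y_v=\alpha+\beta\tilde x_k+\eta_v,\qquad\beta>0 .$$
We write $u\sim v$ if $u$ and $v$ belong to different groups. There are $N=\sum_{k<l}p_kp_l$ such pairs, with slopes $S_{uv}=(y_v-y_u)/(x_v-x_u)$.

**Assumptions 2.1** (the error model of [4]). The $2n$ variables $\beta\varepsilon_v,\eta_v$ are iid with a continuous distribution and mean zero.

**Definition 2.2.** Let $U_v=y_v+\beta x_v$ be the position of a point along the line and $D_v=y_v-\beta x_v$ its residual. Set
$$T=\sum_{\{u,v\}:\,u\sim v}\operatorname{sgn}(U_v-U_u)\operatorname{sgn}(D_v-D_u)=\#\{|S_{uv}|>\beta\}-\#\{|S_{uv}|<\beta\}.$$

For $\beta=1$ this is $\tilde C+2K$ in the notation of [4], where $\tilde C=\sum\operatorname{sgn}(S_{uv}-\beta)$ and $K$ counts the slopes below $-1$. It is $T$ that decides whether the interval of [4] covers $1$ (see Section 5.3).

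**Assumptions 2.3** (exchangeable residuals). Almost surely there are no ties among the $U_v$ or among the $D_v$. The rank vector $R$ of $(D_v)$ is uniformly distributed and independent of $U=(U_v)$.

**Remark 2.4.** Assumptions 2.3 follow from Assumptions 2.1 if the errors are normal, since $\eta_v+\beta\varepsilon_v$ and $\eta_v-\beta\varepsilon_v$ are then independent. They do not follow for general error laws. For ungrouped data, it is noted in [16] that the classical variance requires restrictive conditions.

Assumptions 2.3 also cover Theil-Sen regression with distinct error-free values $x_v$, arbitrary groups and arbitrary continuous iid errors. There one takes $U_v=x_v$, so that $T=\tilde C$.

### 2.2 The tied-rank distribution

We call the groups *separated* if each occupies consecutive places in the order of the $U_v$. Let $J_p$ have the law of $T$ for separated groups under Assumptions 2.3. With $(q)_r=\prod_{i\le r}(1-q^i)$, MacMahon's formula gives
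$$\mathbb E\,q^{(J_p+N)/2}=\frac{G_p(q)}{G_p(1)},\qquad G_p(q)=\frac{(q)_n}{(q)_{p_1}\cdots(q)_{p_m}}. \tag{1}$$
The polynomial $G_p$ has degree $N$, and its coefficients are palindromic and unimodal [1, Chapter 3]. The variance of $J_p$ is the tied-rank variance
$$\sigma^2=\sum_{r=1}^n\frac{r^2-1}3-\sum_{k=1}^m\sum_{r=1}^{p_k}\frac{r^2-1}3\le\frac{n^3}3. \tag{2}$$

## 3 Results

We write $X\le_{cx}Y$ if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for every convex $\psi:\mathbb R\to\mathbb R$.

**Definition 3.1.** Let $c=(c_{uv})$ be antisymmetric, with $|c_{uv}|\le1$ and with $c_{uv}=0$ inside groups. For a uniformly distributed rank vector $R$ set
$$T_c=\sum_{\{u,v\}}c_{uv}\operatorname{sgn}(R_v-R_u).$$
We call $c$ an *orientation* if $|c_{uv}|=1$ whenever $u\sim v$. Further, let $B$ be the number of triples of points whose two outer points, in the order of the $U_v$, belong to one group and whose middle point belongs to another.

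**Theorem 1** (convex order). *Let the group sizes be arbitrary.*

*(a) Every array $c$ as in Definition 3.1 satisfies $T_c\le_{cx}J_p$.*

*(b) Under Assumptions 2.3, for every convex $\psi$,*
$$\mathbb E[\psi(T)\mid U]\le\mathbb E\,\psi(J_p).$$
*Moreover $\mathbb V[T\mid U]=\sigma^2-\frac43B$, so equality holds for all $\psi$ exactly when the groups are separated.*

*(c) Under Assumptions 2.3, $\mathbb P(|T|\ge t\mid U)\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$.*

**Remark 3.2** (special cases). The choice $\psi(t)=(t-N+2)_+$ gives $\mathbb P(T=N\mid U)\le\mathbb P(J_p=N)$. This is the inequality of [19, 10] for complete multipartite graphs. Part (a) also allows further slopes to be dropped or down-weighted by any rule that depends only on $U$.

**Remark 3.3** (the variance). Let $q_{kl}$ be the probability that a given point of group $l$ lies between two given points of group $k$ in the order of the $U_v$. Then
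$$\mathbb V[T]=\sigma^2-\tfrac23\sum_{k\ne l}p_k(p_k-1)p_l\,q_{kl}.$$
The formula stated for $\tilde C$ in [4, Theorem 1] has this shape, with coefficient $\frac29$. Three points with group labels in the order $121$ confirm the value $\frac23$ for $T$: here $\sigma^2=\frac83$ and $\mathbb V[T\mid U]=\frac43$.

Convex order does not imply an ordering of tail probabilities. The next theorem provides one.

**Theorem 2** (ordering of the tails). *For every $\delta\in(0,1)$ there are $c_0>0$ and $n_0$ with the following property. If Assumptions 2.3 hold, $n\ge n_0$ and $\max_kp_k\le(1-\delta)n$, then*
$$\mathbb P(|T|>t\mid U)\le\mathbb P(|J_p|>t)\qquad\text{for all }0\le t\le c_0n^2. \tag{3}$$
*The constants depend neither on the number of groups nor on the pattern of overlap.*

**Remark 3.4.** For $t>c_0n^2$ both sides of (3) are at most $2e^{-c_0^2n}$, by Theorem 1(c) and (2). Some restriction on the group sizes is necessary: Section 4 shows that (3) can fail for $p=(2,n-2)$ and every even $n\ge4$.

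For $t\ge0$ put $M_1=\lceil(N-t)/2\rceil$ and $M_2=N-M_1+1$. As in the equivariant version of Passing-Bablok regression [3, 7], we order the absolute slopes and set
$$I(t)=\big[\,|S|_{(M_1)},\,|S|_{(M_2)}\big].$$
Order statistics with index below $1$ or above $N$ are read as $-\infty$ and $+\infty$.

**Corollary 3.5** (confidence intervals for $\beta$). *Let Assumptions 2.3 hold and let $0<\gamma<1$. Then $\mathbb P(\beta\in I(t))\ge1-\gamma$ in each of the following cases.*

*(a) The group sizes are arbitrary and $t=\bar t_\gamma:=\min_{h\in\mathbb R}\{h+\frac2\gamma\mathbb E(J_p-h)_+\}$.*

*(b) The conditions of Theorem 2 hold, $\gamma\ge2e^{-c_0^2n}$, and $t$ is the exact tied-rank critical value $t_\gamma:=\min\{t\ge0:\mathbb P(|J_p|>t)\le\gamma\}$.*

*For $\beta=1$ the same holds for the shifted interval $[S_{(M_1+K)},S_{(M_2+K)}]$.*

The last result describes what remains without Assumptions 2.3.

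**Proposition 3.6** (non-normal errors). *Suppose only that Assumptions 2.1 hold.*

*(a) If $m=2$, then $T\le_{cx}J_p$.*

*(b) If $p=(1,1,1)$, the errors are centred exponential and the true values are sufficiently close, then $\mathbb V[T]>\sigma^2$.*

## 4 Discussion and exact comparisons of separated and overlapping groups

Table 1 lists conditional laws of $T$ for four points. The patterns $1212$ and $1221$ have the same variance but different laws.

| pattern | $B$ | rankings with $T=-N,-N+2,\dots,N$ | variance |
|---|---|---|---|
| 1122 | 0 | 4, 4, 8, 4, 4 | 20/3 |
| 1212 | 2 | 1, 8, 6, 8, 1 | 4 |
| 1221 | 2 | 2, 4, 12, 4, 2 | 4 |
| 1123 | 0 | 2, 4, 6, 6, 4, 2 | 23/3 |
| 1213 | 1 | 1, 5, 6, 6, 5, 1 | 19/3 |
| 1231 | 2 | 1, 3, 8, 8, 3, 1 | 5 |

*Table 1: Counts among the 24 rankings. A pattern lists the group labels by increasing $U_v$.*

The pattern $1212$ violates (3) at $t=0$, and this persists in large unbalanced samples. Take $p=(2,b)$ with $b$ even and the pattern $1212\cdots2$. It differs from the separated pattern in one pair. By (1), the separated pattern has $i\le b$ discordant pairs with probability $(\lfloor i/2\rfloor+1)/\binom{b+2}2$. Given $i$, each of the $2b$ pairs is discordant with probability $i/(2b)$, by symmetry. Reversing one pair gives $T=0$ only if $i=b\pm1$, and these two cases contribute equally. Hence
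$$\mathbb P(T=0\mid U)=2\cdot\frac{b/2}{\binom{b+2}2}\cdot\frac{b+1}{2b}=\frac1{b+2}<\frac1{b+1}=\mathbb P(J_p=0).$$

The two parts of Corollary 3.5 serve different purposes. Part (a) applies at every sample size, and $\bar t_\gamma$ can be computed from (1). When $n-\max_kp_k\to\infty$, the variable $J_p/\sigma$ is asymptotically normal [5]. Thus $\bar t_{0.05}/\sigma$ tends to about $2.34$, compared with the usual $1.96$.

Part (b) shows that this widening is eventually unnecessary. Theorem 2 also applies to the normal critical values used in [4]. Our proof gives no values of $n_0$ and $c_0$ of practical size.

We have not settled whether (3) extends to all $t$ under the conditions of Theorem 2. Nor do we know whether Theorem 1(a) extends to all comparability graphs, as the result of [10] might suggest.

## 5 Proofs

We write $\phi_X(z)=\mathbb Ee^{zX}$ for $z\in\mathbb C$. Let $L_r$ be uniform on $\{-(r-1),-(r-3),\dots,r-1\}$. The vector $p-e_k$ arises from $p$ by removing one point from group $k$. Empty groups are dropped, and $J_p=0$ if at most one group is left. The *score* of a point in an orientation $c$ is $s_v=\sum_uc_{uv}$.

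Convex order is preserved under mixtures and under adding an independent variable to both sides. Under Assumptions 2.3, the law of $T$ given $U$ is that of $T_c$ with $c_{uv}=\operatorname{sgn}(U_v-U_u)$ for $u\sim v$. Every $T_c$ is symmetric, as one sees by reversing the ranks.

### 5.1 Proof of Theorem 1

We first show that $J_p$ and all the $J_{p-e_k}$ have a large common summand. The positivity argument is due to Andrews [2]; see also [17, Proposition 10.1] and [9, Lemmas 5.1 and 5.2].

**Lemma 5.1.** *Let $d=\gcd(p_1,\dots,p_m)$. There is a symmetric random variable $Y$ such that, with independent summands,*
$$J_p\overset{d}{=}Y+dL_{n/d}\qquad\text{and}\qquad J_{p-e_k}\overset{d}{=}Y+dL_{p_k/d}\quad\text{for all }k.$$

*Proof.* For each $k$, the expression $(1-q^{p_k})G_p/(1-q^n)=G_{p-e_k}$ is a polynomial. The greatest common divisor of the polynomials $1-q^{p_k}$ is $1-q^d$. By Bézout's identity,
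$$F(q)=\frac{1-q^d}{1-q^n}\,G_p(q)$$
is therefore a polynomial, and
$$G_p=F\cdot\frac{1-q^n}{1-q^d},\qquad G_{p-e_k}=F\cdot\frac{1-q^{p_k}}{1-q^d}. \tag{4}$$

By unimodality, $(1-q^d)G_p$ has nonnegative coefficients in all degrees up to $N/2$. Multiplication by $1+q^n+q^{2n}+\cdots$ preserves this property, so $F$ has it too. By (4), $F$ is palindromic of degree at most $N$. Hence all its coefficients are nonnegative.

Let $Y$ take the value $2i-\deg F$ with probability proportional to the coefficient of $q^i$ in $F$. The same rule turns $G_p$ into $J_p$, turns $(1-q^r)/(1-q^d)$ into $dL_{r/d}$, and turns products into independent sums. So (4) is the claim. ∎

The second lemma adapts Landau's inequalities for the scores of a tournament [12].

**Lemma 5.2.** *Let $c$ be an orientation. Choose a point $v$ uniformly and, if it lies in group $k$, set $X=s_v+dL_{p_k/d}$, with the last term drawn independently. Then $X\le_{cx}dL_{n/d}$.*

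*Proof.* Split each group uniformly at random into an ordered sequence of cells of size $d$. Extend $c$ to an orientation $c'$ for the grouping into cells: put $c'_{uv}=1$ if $u$ and $v$ are in the same group and $u$ lies in an earlier cell.

The cell number of a given point is uniform, so its new score $s'_v$ has the law of $s_v+dL_{p_k/d}$. Thus $X$ is distributed as the $c'$-score of a uniform point. Likewise, $dL_{n/d}$ is the score of a uniform point when all $n/d$ cells are separated.

Now fix the split. If a set $A$ has $j$ points, of which $j_i$ lie in cell $i$, then
$$\sum_{v\in A}s'_v=\sum_{v\in A,\,u\notin A}c'_{uv}\le j(n-j)-\sum_ij_i(d-j_i).$$
For fixed $j$, the right side is largest when at most one cell is partly filled. For separated cells, the $j$ highest scores add up to exactly this largest value. Both score vectors sum to zero. Hence $(s'_v)$ is majorised by the separated score vector, and Karamata's inequality gives the convex order. Averaging over the split completes the proof. ∎

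**(a)** The map $c\mapsto\mathbb E\psi(T_c)$ is convex on a cube, so it suffices to treat orientations. We use induction on $n$, the case $n=1$ being trivial.

Remove the point $v$ of highest rank, as in the recursion of [6, Lemma 2.2]. This point is uniform. Given $v$, in group $k$ say, the pairs containing $v$ contribute $s_v$, and the other points are ranked uniformly. The induction hypothesis and the two lemmas give
$$T_c\ \le_{cx}\ s_v+J_{p-e_k}\ \overset{d}{=}\ X+Y\ \le_{cx}\ dL_{n/d}+Y\ \overset{d}{=}\ J_p .$$
Here $Y$ can be taken independent of $X$ because its law does not depend on $k$.

**(b)** The inequality follows from (a). For the variance, note that the signs belonging to disjoint pairs are independent. For distinct $u,v,w$ we have $\mathbb E[\operatorname{sgn}(R_v-R_u)\operatorname{sgn}(R_v-R_w)]=\frac13$. Every orientation therefore satisfies
$$\mathbb V[T_c]=N+\frac13\sum_v\sum_{u\ne w}c_{uv}c_{wv}=\frac13\Big(N+\sum_vs_v^2\Big). \tag{5}$$
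Let $c$ come from the order of the $U_v$. A triple of points contributes $0$ to the double sum if it lies in one group, $-2$ if it is counted by $B$, and $2$ otherwise. Comparison with separated groups gives $\mathbb V[T_c]=\sigma^2-\frac43B$. Finally, $B=0$ holds exactly when the groups are separated.

**(c)** We use the location of the zeros, as in Newman [14]. The zeros of $G_p$, and hence those of $F$, are roots of unity of order between $2$ and $n$. For $Z=J_p$ or $Z=Y$, Hadamard's factorisation of the even function $\phi_Z$ thus reads
$$\phi_Z(z)=\prod_l\Big(1+\frac{z^2}{\theta_l^2}\Big),\qquad\theta_l\ge\frac\pi n,\qquad\sum_l\theta_l^{-2}=\frac{\mathbb V[Z]}2. \tag{6}$$
For real $z$ we obtain $\phi_{T_c}(z)\le\phi_{J_p}(z)\le e^{\sigma^2z^2/2}$. Chernoff's bound gives the claim. ∎

### 5.2 Proof of Theorem 2

The two variances are of order $n^3$ and may differ by as little as $\frac43$, so separate normal approximations of the two laws do not suffice. We instead write their difference as a second difference of a positive mixture, and estimate each component of the mixture.

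Condition on $U$ and let $c$ be the induced orientation. We may assume $B\ge1$. All constants below depend only on $\delta$, and $n$ is large.

Every point has at least $\delta n$ partners in other groups. The point with the $i$-th largest $U_v$ thus has score at least $\delta n-2(i-1)$. So at least $\delta n/4$ scores are at least $\delta n/2$. With $\kappa=\delta^3/48$, this and (5) give
$$\sum_vs_v^2\ge3\kappa n^3,\qquad\mathbb V[T_c]\ge\kappa n^3. \tag{7}$$
The same bounds hold for separated groups.

Let $v_1,\dots,v_n$ be a uniformly random list of the points, and let $\xi_1,\dots,\xi_n$ be independent fair signs. Ranking the points $v_j$ by the numbers $\xi_jj$ gives a uniform rank vector. Hence
$$T_c\overset{d}{=}\sum_j\xi_ja_j,\qquad a_j=\sum_{i<j}c_{v_iv_j}. \tag{8}$$
We also use the martingale inequality for permutations [13]. If a function $A\ge0$ of the list changes by at most $b$ when two entries are exchanged, then
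$$\mathbb P\big(A\le\tfrac12\mathbb EA\big)\le\exp\Big(-\frac{(\mathbb EA)^2}{8nb^2}\Big). \tag{9}$$

**(a) A positive mixture.** We interpolate between $T_c$ and $J_p$ in the manner of Lindeberg. Let $p^j$ be the vector of group sizes of $\{v_1,\dots,v_j\}$, and put
$$H_j(z)=\mathbb E\Big[\phi_{J_{p^j}}(z)\prod_{i>j}\cosh(a_iz)\Big],$$
where the expectation is over the list. Then $H_1=\phi_{T_c}$ and $H_n=\phi_{J_p}$.

Fix $j\ge2$ and condition on $v_{j+1},\dots,v_n$. This determines $p^j$ and all $a_i$ with $i>j$. The point $v_j$ is uniform among the remaining $j$ points, and $a_j$ is its score among them.

Apply Lemmas 5.1 and 5.2 to these $j$ points, obtaining $d_j,Y_j,X_j$, and put $\Lambda_j=d_jL_{j/d_j}$. Then $\phi_{J_{p^j}}=\phi_{Y_j}\phi_{\Lambda_j}$. The conditional mean of $\cosh(a_jz)\phi_{J_{p^{j-1}}}(z)$ is $\phi_{Y_j}(z)\phi_{\xi X_j}(z)$, where $\xi$ is an independent fair sign.

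Both $\Lambda_j$ and $\xi X_j$ are symmetric, bounded by $n$ in absolute value, and supported on the lattice $j-d_j+2\mathbb Z$. On this lattice define
$$g(h)=\mathbb E(\Lambda_j-h)_+-\mathbb E(\xi X_j-h)_+ .$$
This function is even and vanishes for $|h|\ge n$. It is nonnegative by Lemma 5.2. Moreover,
$$g(h+2)-2g(h)+g(h-2)=2\big(\mathbb P(\Lambda_j=h)-\mathbb P(\xi X_j=h)\big).$$
Multiplying by $e^{zh}$ and summing gives
$$\phi_{\Lambda_j}(z)-\phi_{\xi X_j}(z)=2\sinh^2(z)\sum_hg(h)e^{zh}=w_j\sinh^2(z)\,\phi_{W_j}(z).$$
Here $W_j$ is a symmetric variable with $|W_j|\le n$, and $w_j=\frac12(\mathbb E\Lambda_j^2-\mathbb EX_j^2)\in[0,n^2]$. Summing $H_j-H_{j-1}$ over $j$ yields
$$\phi_{J_p}(z)-\phi_{T_c}(z)=\sinh^2(z)\sum_{j=2}^n\mathbb E[w_j\Psi_j(z)], \tag{10}$$
where
$$\Psi_j(z)=\phi_{W_j}(z)\,\phi_{Y_j}(z)\prod_{i>j}\cosh(a_iz).$$
For each list, $\Psi_j$ is the moment generating function of a symmetric variable. The coefficients of $z^2$ in (10) show that
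$$\sum_j\mathbb Ew_j=\tfrac23B\ge\tfrac23. \tag{11}$$

**(b) The components.** Put $Q_j=\mathbb V[J_{p^j}]+\sum_{i>j}a_i^2$, a function of the list. Since all weights are nonnegative,
$$\mathbb EQ_j=H_j''(0)\ge H_1''(0)\ge\kappa n^3.$$
An exchange of two entries changes $\mathbb V[J_{p^j}]$ by at most $n^2$, by (2). It changes two of the $a_i^2$ by at most $n^2$ each. Every other $a_i$ changes by at most $2$, and its square by at most $4n$. So (9) applies with $b=7n^2$.

Call a list *good* if $Q_j\ge\kappa n^3/2$ for all $j$. The other lists have total probability at most $ne^{-\kappa^2n/392}$. For a good list,
$$\Psi_j''(0)\ge Q_j-n^2\ge\kappa n^3/4 .$$

By (6) and the product formula for $\cosh$, the function $\phi_{Y_j}(z)\prod_{i>j}\cosh(a_iz)$ has the form $\prod_l(1+z^2/\theta_l^2)$. Here $\theta_l\ge\pi/(2n)$ and $\sum_l\theta_l^{-2}\le Q_j/2\le n^3$. For $|z|\le1/n$ we have $|z^2/\theta_l^2|<\frac12$, so this product has an analytic logarithm of modulus at most $2n$. On the same disc $|\phi_{W_j}-1|\le\cosh1-1$, whence $|\log\phi_{W_j}|\le1$.

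For a good list, the function $f(\zeta)=n^{-1}\log\Psi_j(\zeta/n)$ is therefore analytic on the unit disc, even, and real on the real axis. It satisfies
$$|f|\le3,\qquad f(0)=0,\qquad f''(0)\ge\kappa/4. \tag{12}$$

**(c) Low frequencies.** We claim that there are $\rho\in(0,\frac14]$ and $\kappa_1>0$ with the following property. For all such $f$, all $0<\tau\le\kappa\rho/16$ and all large $n$,
$$\mathcal I:=\frac1{\mathrm i}\int_{-\mathrm i\rho}^{\mathrm i\rho}n\sinh(\zeta/n)\,e^{n(f(\zeta)-\tau\zeta)}\,d\zeta\ \ge\ \kappa_1\tau n^{-1/2}e^{-8n\tau^2/\kappa}-e^{-\kappa\rho^2n/16}. \tag{13}$$
The integral is real, by symmetry under conjugation.

Let $a=f''(0)$. Cauchy's estimates give $a\le6$, and $|f^{(4)}|\le C_0:=1152$ for $|\zeta|\le\frac12$. Choose $\rho\le\frac14$ with $C_0\rho^2\le\kappa/8$. Since $f'''(0)=0$, we have $|f''-a|\le a/2$ on the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le\rho$. Hence there is a real saddle point $\lambda$ with
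$$f'(\lambda)=\tau,\qquad\tau/9\le\lambda\le8\tau/\kappa\le\rho/2 .$$

For $0\le r\le\lambda$ and $|\omega|\le\rho$ write
$$f(r+\mathrm i\omega)=f(r)+\mathrm i\omega f'(r)+E_r(\omega),\qquad E_r(\omega)=-\int_0^\omega(\omega-s)f''(r+\mathrm is)\,ds .$$
The function $\operatorname{Im}f''(r+\mathrm is)$ vanishes for $r=0$ and for $s=0$, and its mixed derivative is bounded by $C_0$. Its modulus is thus at most $C_0r|s|$. Consequently,
$$-5\omega^2\le\operatorname{Re}E_r(\omega)\le-\kappa\omega^2/16,\qquad|\operatorname{Im}E_r(\omega)|\le C_0r|\omega|^3. \tag{14}$$

Move the path of integration to $\operatorname{Re}\zeta=\lambda$. On the two horizontal pieces we have $f(r)-\tau r\le0$ and $|n\sinh(\zeta/n)|\le1$. By (14), together they contribute at most $e^{-\kappa\rho^2n/16}$ in modulus.

With $\chi=n\operatorname{Im}E_\lambda(\omega)$, the vertical piece equals
$$e^{n(f(\lambda)-\tau\lambda)}\int_{-\rho}^{\rho}\Big[n\sinh\tfrac\lambda n\cos\tfrac\omega n\cos\chi-n\cosh\tfrac\lambda n\sin\tfrac\omega n\sin\chi\Big]e^{n\operatorname{Re}E_\lambda(\omega)}\,d\omega .$$
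Using $\lambda\le n\sinh(\lambda/n)\le2\lambda$ and $\lambda,|\omega|\le\frac14$, we bound the bracket from below by
$$\lambda-2\lambda\big(|\omega|/n+|\chi|\big)-2|\omega\chi|\ \ge\ \lambda\big(1-n^{-1}-C_0n|\omega|^3\big).$$
By (14), the integral of $e^{n\operatorname{Re}E_\lambda}$ is at least a positive constant times $n^{-1/2}$, while that of $n|\omega|^3e^{n\operatorname{Re}E_\lambda}$ is $O(n^{-1})$. Finally, $f(\lambda)-\tau\lambda\ge-\tau\lambda\ge-8\tau^2/\kappa$. This proves (13).

**(d) High frequencies.** We claim that for some $\kappa_2>0$,
$$|\phi_{T_c}(\mathrm i\theta)|,\ |\phi_{J_p}(\mathrm i\theta)|\le2e^{-\kappa_2n}\qquad\text{for }\rho/n\le|\theta|\le\pi/2. \tag{15}$$
For $J_p$, a bound of this kind is [5, Lemma 4.4]. The following argument uses only (7) and covers both variables.

Let $\ell=\min\{n,\lfloor\pi/(2|\theta|)\rfloor+1\}$. Then $\ell\ge2$, $(\ell-1)|\theta|\le\pi/2$ and $\ell|\theta|\ge\rho$. Cut the random list into $\lfloor n/\ell\rfloor$ runs of length $\ell$ and a remainder. Rank earlier runs below later ones, and put the remainder on top in list order. Inside each run, rank by $\xi_jj$.

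This again gives a uniform rank vector, and now $T_c=T'+\sum_j\xi_jb_j$. Here $T'$ depends only on the list, $j$ ranges over the positions in the runs, and $b_j$ is the sum of $c_{v_iv_j}$ over the $i<j$ in the same run. Since $0\le\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$,
$$|\phi_{T_c}(\mathrm i\theta)|\le\mathbb Ee^{-\theta^2A/2},\qquad A=\sum_jb_j^2 .$$

If position $j$ has $r$ predecessors in its run, then $\mathbb E[b_j\mid v_j]=rs_{v_j}/(n-1)$. Jensen's inequality and (7) give $\mathbb Eb_j^2\ge3\kappa r^2$. As $\sum_{r<\ell}r^2\ge\ell^3/8$ and $\lfloor n/\ell\rfloor\ge n/(2\ell)$, we get $\mathbb EA\ge\kappa n\ell^2/6$.

An exchange of two entries affects at most two runs, and changes $A$ by at most $2\ell^2+2\ell\cdot4\ell=10\ell^2$. By (9),
$$|\phi_{T_c}(\mathrm i\theta)|\le e^{-\kappa^2n/28800}+e^{-\kappa\rho^2n/24},$$
which proves (15).

**(e) Conclusion.** Both $T_c$ and $J_p$ take values in $N+2\mathbb Z$. For $t\in N+1+2\mathbb Z$ let $\Delta(t)=\mathbb P(J_p>t)-\mathbb P(T_c>t)$. Summation by parts gives $\phi_{J_p}(z)-\phi_{T_c}(z)=2\sinh(z)\sum_t\Delta(t)e^{zt}$. By Fourier inversion,
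$$\Delta(t)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\pi/2}^{\mathrm i\pi/2}\frac{\phi_{J_p}(z)-\phi_{T_c}(z)}{\sinh z}\,e^{-zt}\,dz .$$

Let $t\ge1$ and $\tau=t/n^2\le\kappa\rho/16$. By (15), the part of the integral with $|z|\ge\rho/n$ is $O(ne^{-\kappa_2n})$. By (10), the rest equals
$$\frac1{2\pi n^2}\sum_j\mathbb E[w_j\mathcal I_j],$$
where $\mathcal I_j$ is the integral in (13) with $e^{nf(\zeta)}=\Psi_j(\zeta/n)$.

For every list we have $\sum_jw_j\le n^3$, and $|\mathcal I_j|\le1$ because $|\Psi_j|\le1$ on the imaginary axis. The lists that are not good therefore contribute an exponentially small amount. By (11), the good lists carry total weight at least $\frac12$. Applying (13) to them and using $\tau\ge n^{-2}$, we find $\kappa_3>0$ such that
$$\Delta(t)\ge\frac{\kappa_1}{4\pi}\,n^{-9/2}e^{-8n\tau^2/\kappa}-e^{-\kappa_3n}.$$

Choose $c_0>0$ with $2c_0\le\kappa\rho/16$ and $8(2c_0)^2/\kappa\le\kappa_3/2$. For large $n$ we then have $\Delta(t)>0$ whenever $1\le t\le2c_0n^2$. If $N$ is odd, then also $\Delta(0)=0$, by symmetry.

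Any real $t\in[0,c_0n^2]$ can be replaced by a point of $N+1+2\mathbb Z$ in $[0,t+1]$ without changing either tail probability. Since both laws are symmetric, (3) follows. ∎

### 5.3 Coverage of the intervals in Corollary 3.5

Let $\nu$ be the number of slopes with $|S_{uv}|<\beta$, so that $T=N-2\nu$. Almost surely,
$$\beta\in I(t)\iff M_1\le\nu\le N-M_1\iff|T|\le t .$$
For $\beta=1$, exactly $K+\nu$ slopes lie below $1$. The shifted interval therefore covers $1$ on the same event.

(a) Let $h$ attain the minimum defining $\bar t_\gamma$. If $\bar t_\gamma>h$, Markov's inequality and Theorem 1 give
$$\mathbb P(T>\bar t_\gamma)\le\frac{\mathbb E(J_p-h)_+}{\bar t_\gamma-h}=\frac\gamma2 .$$
If $\bar t_\gamma=h$, then $\mathbb E(T-h)_+\le\mathbb E(J_p-h)_+=0$, and the probability vanishes. The lower tail follows by symmetry.

(b) Theorem 1(c) for separated groups gives $t_\gamma\le\sigma\sqrt{2\log(2/\gamma)}$. By (2) and the condition on $\gamma$, this is at most $c_0n^2$. So Theorem 2 applies at $t=t_\gamma$. ∎

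### 5.4 Proof of Proposition 3.6

Exchanging $\eta_v$ and $\beta\varepsilon_v$ reverses the sign of $D_v-\alpha$ and leaves $U_v$ unchanged. As for the signed-rank test, list the points by increasing $|D_v-\alpha|$, and let $\xi_j$ be the sign of $D_{v_j}-\alpha$. The list is uniform. The $\xi_j$ are independent fair signs, independent of the pair formed by the list and $U$. We have $T=\sum_j\xi_ja_j$ with $a_j$ as in (8), although the orientation may now depend on the list.

(a) Let $a_j^*$ count the predecessors of $v_j$ in the other group. Then $|a_j|\le a_j^*$. Conditioning on the list and on $U$ gives $T\le_{cx}\sum_j\xi_ja_j^*$. For two separated groups $|a_j|=a_j^*$, so by (8) this sum has the law of $J_p$.

(b) Here $|T|\in\{1,3\}$ and $\mathbb P(|J_p|=3)=\frac13$. Let $\mu$ be the probability that $U_{v_3}$ lies between $U_{v_1}$ and $U_{v_2}$. Then $\mathbb P(|T|=3)=(1-\mu)/2$. As $\mu$ is continuous in the true values, we may take them equal.

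After a common shift and scaling of the $U_v$, we have $U_v=Z_v+Z'_v$ with independent standard exponentials $Z_v,Z'_v$, where $Z_v$ is proportional to $|D_v-\alpha|$. Given the $Z_v$, the events $U_{v_i}>Z_{v_3}$ for $i=1,2$ are independent, with probabilities $\pi_i=e^{Z_{v_i}-Z_{v_3}}$. The spacings $Z_{v_2}-Z_{v_1}$ and $Z_{v_3}-Z_{v_2}$ are independent exponentials with rates $2$ and $1$. Hence
$$\mathbb E\pi_1=\tfrac13,\qquad\mathbb E\pi_2=\tfrac12,\qquad\mathbb E\pi_1\pi_2=\tfrac29 .$$
By lack of memory, $U_{v_3}$ is in the middle with probability $0$, $\frac12$ or $\frac13$ when none, one or both of the events occur. Thus
$$\mu=\tfrac12\cdot\tfrac7{18}+\tfrac13\cdot\tfrac29=\tfrac{29}{108},\qquad\mathbb P(|T|=3)=\tfrac{79}{216}>\tfrac13 .$$
Since $T$ has mean zero, $\mathbb V[T]>\sigma^2$. ∎
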